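# Which locally implementable isospectral flows forget their initial weights?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two networks follow the same local isospectral learning rule and receive the same random patterns. We ask whether their weights come to agree. For the double bracket rule of Dehaene and Vandewalle, with two distinct eigenvalues and patterns uniform on the sphere, they do. We prove that with three or more eigenvalues the rule is chaotic, for every presentation time, if the teacher is nearly isotropic and the network is large with multiplicities in fixed proportions. Random binary patterns are included. Small differences then grow exponentially and reach the order of the diameter of the state space. Except at isolated presentation times, we find the Lyapunov exponent to leading order in the network size. For uniform patterns and short presentations, seven distinct eigenvalues already give chaos. We also classify the polynomial local rules that forget under uniform patterns for all multiplicities and presentation times. They are described by binary trees, and with $r$ distinct eigenvalues they must propagate each pattern through the network at least $r-3$ times.

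## 1. Introduction

A network that learns on line never stops changing. One would still like its weights to be determined, in the long run, by what it has been shown.

Dehaene and Vandewalle [1] train a symmetric weight matrix $H\in R^{n\times n}$ with a signal $p(t)\in R^n$ by

$$\dot H=[H,[H,pp^T]]=H^2pp^T-2Hpp^TH+pp^TH^2, \tag{1}$$

a case of Brockett's double bracket flow [2]. They remark that $H$ goes on adapting when the signal spans more dimensions than the principal eigenspace has. We ask whether two networks in this regime, with one teacher, adapt in the same way.

On the *local* scale, we allow every symmetric law that can be built, in the manner of [1], from $p$ and its propagated copies:

$$\dot H=\sum_{i,j=0}^h\alpha_{ij}\,(H^ip)(H^jp)^T,\qquad \alpha_{ij}=\alpha_{ji}\ \text{constant}. \tag{2}$$

We call $h$ the *depth* of the rule.

On the *global* scale, we obtain a random flow on an isospectral manifold. Flows induced by a linear system are well understood: random matrix products synchronize subspaces and flags under general conditions [3, 4, 5, 6]. Engel and Shalova [7] study this synchronization for a single direction driven by a white noise quadratic form. This theory applies to (1) when there are two eigenvalues. With more eigenvalues, the double bracket flow differs from the linearly induced one (see [8] for a comparison). In the opposite direction, isotropic Brownian gradient flows on $R^d$ have a positive Lyapunov exponent when $d\ge5$ [9, 10]. That computation uses the equivalence of all tangent directions, which fails here. We know of no earlier result on the sign of the exponent of (1) with three or more eigenvalues under an isotropic teacher.

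We will see that the disagreement between two large networks evolves like a branching population. A confusion between eigenspaces $a$ and $b$ can split into one between $a$ and $k$ and one between $k$ and $b$. This needs a third eigenspace $k$.

## 2. Theory

### 2.1 Local rules and random teachers

Let $\mathcal M$ be the manifold of symmetric matrices $H=\sum_{a=1}^r\lambda_aP_a$ with given distinct eigenvalues $\lambda_a$ and eigenprojections $P_a$ of rank $m_a\geq 1$. Put $u_a=P_ap$ and $\phi(x,y)=\sum\alpha_{ij}x^iy^j$. Then (2) reads $\dot H=\sum\phi(\lambda_a,\lambda_b)u_au_b^T$. It preserves $\mathcal M$ exactly when all $\phi(\lambda_a,\lambda_a)$ vanish, which we assume. It is then equivalent to

$$\dot P_a=[\Omega,P_a],\qquad \Omega=\sum_{a,b}c_{ab}u_au_b^T,\qquad c_{ab}=\frac{\phi(\lambda_a,\lambda_b)}{\lambda_b-\lambda_a},\quad c_{aa}=0. \tag{3}$$

So a rule is a skew symmetric $r\times r$ matrix $c$. Every such matrix occurs with depth $r-1$, because $P_a$ is a polynomial of that degree in $H$. Rule (1) has $c_{ab}=\lambda_b-\lambda_a$.

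The teacher presents independent, identically distributed unit vectors, each for a time $T>0$. We write $H_j$ for the state after $j$ patterns. Primes refer to a second network with the same patterns. A rule *forgets* if $H_j-H_j'\to0$ almost surely, for each pair $H_0,H_0'\in\mathcal M$.

Fix positive proportions $\mu_a$ with sum 1, and a constant $K$. In the results on large networks we assume, for some $\epsilon\in[0,1]$ and all matrices $M$, that

$$\Big|\frac{m_a}n-\mu_a\Big|\le\epsilon,\qquad \|nE\,pp^T-I\|_{op}\le\epsilon,\qquad \mathrm{Var}(p^TMp)\le \frac{K\|M\|^2}{n^2}. \tag{4}$$

Unmarked matrix norms and inner products are those of Frobenius. The conditions on $p$ hold with $\epsilon=0$ and $K=2$ for the *uniform teacher*, whose patterns are uniform on the sphere, and for the *binary teacher*, whose patterns are uniform on $\{\pm n^{-1/2}\}^n$.

Put $\theta=\epsilon+n^{-1/2}$. In the results on large networks, constants $C$ and $O(\cdot)$ may depend on $\lambda,c,\mu,K,T$, but not on $n$, $\epsilon$ or the states.

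To measure disagreement, let $\Gamma_a=P_a'-P_a$ and, for $a\ne b$,

$$d_{ab}=-\langle\Gamma_a,\Gamma_b\rangle=\mathrm{tr}(P_aP_b')+\mathrm{tr}(P_bP_a')\ge0.$$

For weights $w_{ab}=w_{ba}$ put $Q_w=\sum_{a<b}w_{ab}d_{ab}$, and write $D$ for $Q_w$ with all weights 1. Since $\sum\Gamma_a=0$, we have for $f\in R^r$

$$\Big\|\sum_af_a\Gamma_a\Big\|^2=\sum_{a<b}(f_a-f_b)^2d_{ab},\qquad \sum_a\|\Gamma_a\|^2=2D. \tag{5}$$

Thus $D\le n$, and $D$ is comparable to $\|H-H'\|^2$.

### 2.2 Growth of the disagreement

Consider first the presentation of one pattern. Let $P_a,u_a$ denote initial values, and put $x_a=|u_a|^2$ and $X=\mathrm{diag}(x)$. The projections at time $t$ are $UP_aU^T$, where

$$\dot U=U\sum c_{ab}(P_aU^Tp)(P_bU^Tp)^T,\qquad U(0)=I.$$

Substitution shows that $U=I+\sum\rho_{kl}u_ku_l^T$ and $P_bU^Tp=g_bu_b$, with

$$\dot\rho=(I+\rho X)\,\mathrm{diag}(g)\,c\,\mathrm{diag}(g),\qquad g_b=1+\sum_ax_a\rho_{ab},\qquad\rho(0)=0. \tag{6}$$

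Here $\dot g_b=g_b\sum_ax_ag_a^2c_{ab}$, so $\sum x_ag_a^2=1$ and $|\dot g_b|\le C|g_b|$. Hence $\rho$ exists for all time and is smooth in $x$ on the closed simplex. It does not depend on $n$.

In the basis $u_a/|u_a|$, the rotation $U$ has the orthogonal matrix $R=I+X^{1/2}\rho X^{1/2}$, which obeys

$$\dot R=R\,\mathrm{diag}(s)\,c\,\mathrm{diag}(s),\qquad s=R^T\sqrt x,\qquad R(0)=I. \tag{7}$$

Take $x=\mu$ and $t=T$. For distinct $a,b,k$, define the *splitting rates* $q^k_{ab}$, and define an operator $L$ on weights, by

$$q_{ab}^k=\Big(\frac{R_{ak}}{\sqrt{\mu_a}}-\frac{R_{bk}}{\sqrt{\mu_b}}\Big)^2,\qquad (Lw)_{ab}=\sum_{k\ne a,b}q^k_{ab}\,(w_{ak}+w_{kb}-w_{ab}). \tag{8}$$

The off-diagonal entries of $L$ are nonnegative. Let $\gamma$ be its largest real eigenvalue, and let

$$\sigma=\min_{a\ne b}\sum_{k\neq a,b}q^k_{ab}.$$

The rates are real analytic in $T$, and

$$q^k_{ab}=T^2\mu_k(c_{ak}-c_{bk})^2+O(T^3)\qquad(T\to0). \tag{9}$$

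**Theorem 1** *Consider any rule (3), and assume (4).*

*(a) Let $\delta H_j$ be the evolution of a nonzero tangent vector under the linearized flow. Almost surely, all limit points of $\frac{2n}j\log\|\delta H_j\|$ are at least $\sigma-C\theta$. If $L$ is irreducible, they lie within $C\theta$ of $\gamma$.*

*(b) If $\sigma>0$ and $\theta\le1/C$, then for all $H_0\ne H_0'$,*

$$E\,\frac n{D_j}\le e^{-\sigma j/(2n)}\,\frac n{D_0}+C. \tag{10}$$

*In particular, the event $H_j-H_j'\to0$ has probability zero.*

By (10), after $(2n/\sigma)\log(n/D_0)$ patterns we have $\Pr(D_j\le\eta n)\le(C+1)\eta$ for every $\eta>0$. The distance between the networks is then typically of the order of the diameter of $\mathcal M$.

The proof rests on the following estimate. A superscript $+$ denotes the value after one pattern.

**Lemma** *For fixed weights $w$ and any two states, $D/C\le D^+\le CD$ and*

$$\Big|E(Q_w^+-Q_w)-\frac{Q_{Lw}}n\Big|\le C\Big(\theta+\frac Dn\Big)\frac Dn,\qquad E(Q_w^+-Q_w)^2\le C\frac{D^2}{n^2}.$$

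*Proof.* We have $\dot\Gamma_a=[\Omega',\Gamma_a]+[\Omega'-\Omega,P_a]$ and $\|\Omega'-\Omega\|\le C\sqrt D$. So $|\dot D|\le CD$, which gives the first claim.

By polarization, the weights $w_{ab}=(f_a-f_b)^2$ span all weights, so it suffices to treat these. Put $F=\sum f_aP_a$ and $\Gamma=F'-F$. By (5), $Q_w=\|\Gamma\|^2$.

1) *Moments.* Put

$$v_a=u_a'-u_a=\Gamma_ap,\qquad Y=\sum_a|v_a|^2,\qquad\xi=Y+\max_{k,l}|u_k^Tv_l|.$$

Since $Y\le4$, we have $\xi^2\le CY$.

By (4), $E\,p^TMp$ differs from $\mathrm{tr}(M)/n$ by at most $\epsilon/n$ times the nuclear norm of $M$. The quadratic form $Y$ has a positive semidefinite matrix of trace $2D$. The form $u_k^Tv_l$ has matrix $P_k\Gamma_l$, whose absolute trace, norm and nuclear norm are at most $D$, $\sqrt{2D}$ and $\sqrt{2nD}$. The form $x_a$ has matrix $P_a$. With the variance bound in (4), this gives

$$EY^2\le C\frac{D^2}{n^2},\qquad E\xi^2\le C\Big(\theta^2+\frac Dn\Big)\frac Dn,\qquad E|x-\mu|^2\le C\theta^2. \tag{11}$$

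2) *The increment.* Let $\hat f=\mathrm{diag}(f)$. By (6),

$$F^+=F+\sum B_{kl}(x)u_ku_l^T,\qquad B=\rho\hat f+\hat f\rho^T+\rho X\hat f\rho^T.$$

Hence $\Gamma^+=\Gamma+Z+Z_1$, where

$$Z=\sum B_{kl}(x)\big(u_k'u_l'^T-u_ku_l^T\big),\qquad Z_1=\sum\big(B_{kl}(x')-B_{kl}(x)\big)u_k'u_l'^T.$$

The coefficients of $Z_1$ are $O(\xi)$, because $x_k'-x_k=2u_k^Tv_k+|v_k|^2$.

The identities $\Gamma u_l'=(f_l-F)v_l$ and $\Gamma u_k=(f_k-F')v_k$ give $u_k'^T\Gamma u_l'=O(\xi)$ and

$$u_k'^T\Gamma u_l'-u_k^T\Gamma u_l=v_k^T\Gamma u_l'+u_k^T\Gamma v_l=v_k^T(f_k+f_l-F-F')v_l.$$

With $\bar u_k=(u_k+u_k')/2$ we can also write $Z=\sum B_{kl}(v_k\bar u_l^T+\bar u_kv_l^T)$. Here $\bar u_k^T\bar u_l=X_{kl}+O(\xi)$ and $\bar u_k^Tv_l=O(\xi)$. Therefore

$$\|Z\|^2=2\sum(BXB)_{kl}v_k^Tv_l+O(\xi^2),\qquad u_k'^TZu_l'=O(\xi).$$

So all terms of $\|\Gamma^+\|^2$ that contain $Z_1$ are $O(\xi^2)$, and

$$Q_w^+-Q_w=2\sum_{k,l}v_k^T\Big(B_{kl}\,(f_k+f_l-F-F')+(BXB)_{kl}\Big)v_l+O(\xi^2). \tag{12}$$

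The right hand side is $O(Y)$. With (11), this proves the second moment bound.

3) *The mean.* In (12), drop the remainder and replace $x$ by $\mu$. Then take the expectation, with $E\,pp^T$ replaced by $I/n$. By (4), (11) and the Cauchy–Schwarz inequality, the total error is $O((\theta+D/n)D/n)$.

Let $e_1,\dots,e_r$ be the standard basis of $R^r$, and put $e^{ab}=e_a-e_b$. From $P_a\Gamma_l=-\sum_bP_aP_b'\,e^{ab}_l$ and its analogue for $P_b'$ we get

$$\mathrm{tr}(\Gamma_kP_a\Gamma_l)=\sum_b\mathrm{tr}(P_aP_b')\,e^{ab}_ke^{ab}_l,\qquad \mathrm{tr}(\Gamma_kP_b'\Gamma_l)=\sum_a\mathrm{tr}(P_aP_b')\,e^{ab}_ke^{ab}_l.$$

The main term is thus $\frac2n\sum_{a<b}d_{ab}\beta_{ab}$, with

$$\beta_{ab}=(f_a-f_b)(B_{aa}-B_{bb})+(e^{ab})^TBXB\,e^{ab}.$$

Put $y=X^{-1/2}e^{ab}$ and $G=X^{1/2}BX^{1/2}=R\hat fR^T-\hat f$. We have

$$(\hat f-f_a)(\hat f-f_b)y=0,\qquad(2\hat f-f_a-f_b)y=(f_a-f_b)X^{-1/2}(e_a+e_b).$$

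It follows that

$$\beta_{ab}=y^T(\hat f+G-f_a)(\hat f+G-f_b)y=\sum_k(R^Ty)_k^2\,(f_k-f_a)(f_k-f_b).$$

The terms $k=a,b$ vanish. For the others, $(R^Ty)_k^2=q^k_{ab}$ and $2(f_k-f_a)(f_k-f_b)=w_{ak}+w_{kb}-w_{ab}$. So $2\beta_{ab}=(Lw)_{ab}$. ∎

*Proof of Theorem 1.* Let all $w_{ab}$ be positive, and put $\zeta=Q_w^+/Q_w-1$. By the lemma, $1/C\le1+\zeta\le C$ and $E\zeta^2\le C/n^2$. Hence

$$nE\log\frac{Q_w^+}{Q_w}=\frac{Q_{Lw}}{Q_w}+O\Big(\theta+\frac Dn\Big).$$

Let $H'$ tend to $H$ along a smooth curve. By bounded convergence, the same formula holds for tangent vectors, with error $O(\theta)$ and with $\Gamma_a$ replaced by $\delta P_a$. The $d_{ab}$ stay nonnegative, so $Q_{Lw}/Q_w$ lies between the least and the greatest of the ratios $(Lw)_{ab}/w_{ab}$.

For $w\equiv1$ these ratios are at least $\sigma$. If $L$ is irreducible, it has a positive eigenvector $w$, for which they all equal $\gamma$. The strong law for bounded martingale differences now gives (a).

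For (b) we use a negative moment of the distance, as in [11]. Take $w\equiv1$ and use $(1+\zeta)^{-1}\le1-\zeta+C\zeta^2$. For small $\theta$ the lemma gives

$$E\frac1{D^+}\le\Big(1-\frac\sigma{2n}\Big)\frac1D+\frac C{n^2}.$$

Iteration gives (10). By Fatou's lemma, $\liminf1/D_j$ is almost surely finite. ∎

### 2.3 The double bracket rule

For rule (1) with $r\ge3$, formula (9) shows that $\sigma>0$ when $T$ is small. In fact no choice of $T$ removes the instability.

**Theorem 2** *For rule (1) with $r\ge3$, we have $\sigma>0$ for all eigenvalues, all positive proportions $\mu$ and all $T>0$. Thus, under (4) with $\theta$ small enough, each nonzero tangent vector almost surely grows exponentially, and (10) holds.*

*Proof.* Fix $a,b$ with $\lambda_a<\lambda_b$. After shifting the eigenvalues and rescaling time, we may take $\lambda_a=-1$ and $\lambda_b=1$. Put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Then (7) becomes $\dot R=R(ss^T\Lambda-\Lambda ss^T)$. So $s(t)$ is the unit vector along $e^{t\Lambda}\sqrt\mu$, as in Moser's solution of the Toda lattice [12].

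Let $y(t)$ be the unit vector along $R(t)^T(e_a/\sqrt{\mu_a}-e_b/\sqrt{\mu_b})$. It is orthogonal to $s(t)$, and

$$\dot y=-gs,\qquad g=s^T\Lambda y.$$

We must show that $y(T)$ has a nonzero entry outside $\{a,b\}$.

Write $(s_a,s_b)=\varrho(\cos\varphi,\sin\varphi)$ with $0<\varphi<\pi/2$. Since $r\ge3$, we have $0<\varrho<1$. Also $\dot\varphi=\omega$, where $\omega=\sin2\varphi>0$. The components

$$\alpha=y_a\sin\varphi-y_b\cos\varphi,\qquad\nu=y_a\cos\varphi+y_b\sin\varphi$$

satisfy $\alpha^2+\nu^2\le1$ and $\alpha(0)=1$, and they evolve by

$$\dot\alpha=\omega\nu,\qquad\dot\nu=-\omega\alpha-\varrho g.$$

Consider the function

$$\Psi=(8\alpha-7)\cos2\varphi-4\nu\omega-y^T\Lambda y.$$

It vanishes whenever $\alpha=1$, since then $\nu=0$ and $y^T\Lambda y=\cos2\varphi$. The derivatives of $\cos2\varphi$, $\omega$ and $y^T\Lambda y$ are $-2\omega^2$, $2\omega\cos2\varphi$ and $-2g^2$. Therefore

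$$\dot\Psi=2(g+\varrho\omega)^2+2(1-\varrho^2)\omega^2+12(1-\alpha)\omega^2>0,$$

and so $\alpha(T)\ne1$. From $|\dot\alpha|\le\dot\varphi$ we also get $\alpha(T)>1-\pi/2>-1$. But a unit vector that is supported on $\{a,b\}$ and orthogonal to $s$ has $\alpha=\pm1$. ∎

By (9) and analyticity, all rates of rule (1) are positive outside a locally finite set of times $T$. For $r=3$ this set is empty, by Theorem 2. When all rates are positive, $L$ is irreducible. For the uniform and binary teachers, with $m_a=\mu_an+O(1)$, the Lyapunov exponent per pattern is then

$$\frac{\gamma}{2n}+O(n^{-3/2}).$$

For example, the eigenvalues $1,0,-1$ in equal proportions give $\gamma=\frac23(\sqrt3-1)T^2+O(T^3)$.

### 2.4 Small networks

For short presentations there is an explicit condition that involves only the multiplicities. Let

$$\ell=n-\max_{a\ne b}(m_a+m_b).$$

In this subsection constants may depend on $n$.

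**Theorem 3** *Consider rule (1) with the uniform teacher, and let $\ell\ge5$, which holds whenever $r\ge7$. There is $T_0>0$, depending on $\mathcal M$, such that for $T<T_0$ each nonzero tangent vector almost surely grows exponentially, and any two distinct states converge to each other with probability zero.*

*Proof.* Write $H=\Theta\Lambda\Theta^T$, where now $\Lambda=\mathrm{diag}(l_1,\dots,l_n)$. Put $z=\Theta^Tp$ and $N=zz^T$. Then

$$\dot\Theta=\Theta[N,\Lambda],\qquad\dot z=|z|^2\Lambda z-(z^T\Lambda z)z.$$

A variation $\delta\Theta=\Theta V$, with $V$ skew symmetric, obeys

$$\dot V=[V,[N,\Lambda]]+[[N,V],\Lambda]=[N,S],\qquad S=[V,\Lambda].$$

Entries $V_{ij}$ with $l_i=l_j$ affect neither $S$ nor $\delta H=\Theta S\Theta^T$, so we delete them from $V$ and $\dot V$. The tangent version of $D$ is then $\|V\|^2$, and

$$\dot D=2z^T[V,S]z,\qquad\ddot D=4\dot z^T[V,S]z+2\|\dot V\|^2+4z^TV\dot Sz. \tag{13}$$

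We take expectations at the start of a presentation. Since $[V,S]$ is traceless, $E\dot D=0$. Both $\dot D^2$ and $\ddot D$ are homogeneous quartics in $z$. So we may compute their means $E_G$ for a standard Gaussian $z$, and then divide by $n(n+2)$.

Skew symmetry gives $\|V\|_{op}^2\le D/2$, so

$$E_G\dot D^2=8\|[V,S]\|^2\le16D\|S\|^2.$$

The quadratic form $V\mapsto E_G\ddot D$ is invariant under conjugation by diagonal sign matrices. It therefore has no cross terms between different entries above the diagonal. After relabelling, it suffices to evaluate it when the only nonzero entries are $V_{12}=-V_{21}=1$. Let $l_1=\lambda_a$, $l_2=\lambda_b$ and $\kappa=l_2-l_1$. Then $S_{12}=S_{21}=\kappa$ and $[V,S]=2\kappa\,\mathrm{diag}(1,-1,0,\dots,0)$. The nonzero entries of $[N,S]$ above the diagonal are

$$[N,S]_{12}=\kappa(z_1^2-z_2^2),\qquad[N,S]_{1j}=-\kappa z_2z_j,\qquad[N,S]_{2j}=-\kappa z_1z_j\qquad(j>2).$$

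Use $E_G\,z_i\dot z_i=\sum_k(l_i-l_k)$ and $\dot S_{ij}=(l_j-l_i)[N,S]_{ij}$. The three terms of $\ddot D$ in (13) then have means

$$-8n\kappa^2,\qquad4(2n+2-m_a-m_b)\kappa^2,\qquad4(n+2)\kappa^2.$$

Their sum is $2(n+4-m_a-m_b)\|S\|^2$. Hence $E_G\ddot D\ge2(\ell+4)\|S\|^2$ for every $V$.

Let $\Delta$ be the smallest gap between distinct eigenvalues, so that $\|S\|^2\ge\Delta^2D$. Taylor's formula gives

$$E\log\frac{D^+}D\ge\frac{(\ell-4)\Delta^2}{n(n+2)}\,T^2-CT^3,$$

uniformly over the compact set of unit tangent vectors. This is positive for small $T$, and the strong law for martingale differences gives the first claim.

Since $\log(D^+/D)$ is bounded, there are $\eta>0$ and $\tau<1$ with $E(D^+/D)^{-\eta}\le\tau$ for all nonzero tangent vectors. By compactness, this holds with a larger $\tau<1$ for all sufficiently close pairs of distinct states. Thus $E(D^+)^{-\eta}\le\tau D^{-\eta}+C$ for all distinct pairs. So $ED_j^{-\eta}$ is bounded, and Fatou's lemma gives the second claim. ∎

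### 2.5 The rules that forget

We define *tree rules* recursively. The rule with one index is a tree rule. A larger $c$ is a tree rule if its indices split into nonempty sets $A,B$ such that

- $c_{ab}$ has the same value for all $a\in A$ and $b\in B$;
- the restrictions of $c$ to $A$ and to $B$ are tree rules.

The index sets that occur are the nodes of a binary tree. A tree rule is *strict* if $c_{ab}\neq0$ whenever $a\ne b$. Rule (1) with $r=2$ is a strict tree rule.

**Theorem 4** *With the uniform teacher, a rule forgets for all multiplicities and all $T>0$ if and only if it is a strict tree rule. More precisely:*

*(a) For a strict tree rule and the uniform teacher, any two states almost surely approach each other exponentially fast.*

*(b) A tree rule that is not strict has two states that do not approach each other under any teacher.*

*(c) Suppose that $c$ is not a tree rule, and fix $\mu$. For $T$ outside a locally finite set, and under (4) with $\theta$ small enough, almost every pair of initial states satisfies $\limsup_jE(n/D_j)\le C$.*

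*Proof.* Borrowing a notion from modular decomposition [13], call a set $J$ of indices a *module* if, for each $k\notin J$, the value $c_{ak}$ is the same for all $a\in J$. Every node of a tree rule is a module. Merging $J$ into one index, with projection $P_J=\sum_{a\in J}P_a$, gives a rule $\bar c$ with generator $\bar\Omega$, and

$$\Omega=\bar\Omega+\sum_{a,b\in J}c_{ab}u_au_b^T. \tag{14}$$

The last sum commutes with $P_J$ and with every $P_k$, $k\notin J$. So the merged state follows the rule $\bar c$ exactly.

*Part (c).* Merge modules of size two for as long as possible. If such a merger produces a tree rule, then the previous rule was a tree rule too: split the merged leaf in two. Hence we stop at a rule $\bar c$ with at least three indices and no module of size two. By (9) and analyticity, its $\sigma$ is positive outside a locally finite set of times. Apply Theorem 1(b) to $\bar c$. Its disagreement satisfies $\bar D\le D$, and $\bar D_0>0$ for almost every pair.

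*Part (b).* Take a node $J=A\cup B$ whose split has value zero. Choose two states that agree after merging $J$, but have $P_A\ne P_A'$. They have the same $\bar\Omega$ at all times. The last sum in (14) now commutes with $P_A$ as well, so $\|P_A-P_A'\|$ is constant.

*Part (a).* Here constants may depend on $n$. Let $\Phi_j$ be the random map $H_0\mapsto H_j$. We prove two statements by induction on $r$, the case $r=1$ being trivial.

(i) There are $\eta\in(0,1]$ and $\tau<1$ with $E\|d\Phi_j(H)\|_{op}^\eta\le C\tau^j$ for all $H$ and $j$.

(ii) Every nonempty closed set of pairs that is mapped into itself by all patterns contains a pair $(H,H)$.

Take sibling leaves $J=\{a,b\}$. Merging them gives a strict tree rule. The fibre over a merged state is the Grassmannian of $m_b$-dimensional subspaces of the range of $P_J$, which has dimension $m=m_a+m_b$.

1) *Motion in the fibre.* Let $\Theta$ be an orthonormal frame of the range of $P_J$, moved by $\dot\Theta=\bar\Omega\Theta$. Put $\Pi=\Theta^TP_b\Theta$ and $z=\Theta^Tp$. By (14),

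$$\dot\Pi=c_{ab}\big((I-\Pi)zz^T\Pi+\Pi zz^T(I-\Pi)\big).$$

So the range of $\Pi$ is carried by the linear system $\dot y=c_{ab}zz^Ty$. During one presentation $z(t)=g_J(t)z(0)$, by (6) for the merged rule. The pattern therefore acts by the matrix

$$M=\exp(\beta ee^T),\qquad e=\frac{z(0)}{|z(0)|},\qquad\beta=c_{ab}\,\bar x_J\int_0^Tg_J^2\,dt.$$

Given the past, the merged vector $\bar x$ has a fixed distribution, and $e$ is uniform on the unit sphere of $R^m$ and independent of $\bar x$. The number $\beta$ is a bounded function of $\bar x$ and is almost surely nonzero. So the successive matrices $M_j$ are independent and identically distributed, with compact support in $GL_m$.

This support contains $\exp(\beta_0ee^T)$ for some $\beta_0\ne0$ and all unit vectors $e$. The Zariski closure of the group that it generates thus has all $ee^T$ in its Lie algebra, and equals $GL_m$.

We use the following theorem on such products [3, 4, 5]: their Lyapunov exponents satisfy $\chi_1>\dots>\chi_m$, and each fixed nonzero $k$-vector almost surely grows at the rate $\chi_1+\dots+\chi_k$. Take $k=m_b$ and $W=\wedge^k(M_j\cdots M_1)$. For unit $k$-vectors $y,y'$, the sine of the angle between $Wy$ and $Wy'$ is at most

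$$\frac{\|\wedge^2W\|_{op}}{|Wy|\,|Wy'|}\,|y\wedge y'|.$$

The fraction has exponential rate $\chi_{k+1}-\chi_k<0$. So, almost surely, two given points of a fibre approach each other exponentially, and the derivative along the fibre at a given point decays exponentially.

2) *Induction step.* The logarithm of the norm of the fibre derivative is $O(j)$. By step 1 its expectation is negative for some $j$. By rotation invariance its distribution does not depend on $H$. So some small positive moment of this norm is less than 1. The Markov property then gives (i) for the fibre derivative.

The full derivative is block triangular, and its diagonal blocks are the fibre derivative and the derivative of the merged flow. Both satisfy (i), and by Jensen's inequality we may take a common $\eta$. The remaining block of $d\Phi_j$ is a sum of $j$ products. Each consists of a merged derivative, a bounded one-step factor and a fibre derivative, over consecutive time intervals. By the Markov property and $\eta\le1$, this block has $\eta$-th moment at most $Cj\tau^j$. This proves (i), with a larger $\tau<1$.

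For (ii), the induction hypothesis gives a pair in the set with equal merged states. By step 1, some sequence of patterns drives its distance to zero. Since the set is compact, it meets the diagonal.

3) *Conclusion.* This is a standard passage from local to global contraction (compare [14]). Let $d$ be the Riemannian distance on $\mathcal M$. By (i) and uniform continuity, there are $j_0$ and $d_*>0$ such that

$$E\,d(H_{j_0},H_{j_0}')^\eta\le\tfrac12\,d(H_0,H_0')^\eta\qquad\text{whenever }d(H_0,H_0')\le d_*.$$

So $2^id(H_{ij_0},H'_{ij_0})^\eta$, stopped when the distance exceeds $d_*$, is a nonnegative supermartingale. Start it in the open set $\mathcal U=\{d^\eta<d_*^\eta/2\}$. With probability at least $1/2$ it is never stopped and stays bounded, which means exponential convergence.

Apply (ii) to the closure of the set of pairs reachable from a given pair. It shows that some finite sequence of patterns leads into $\mathcal U$, and by continuity so do all nearby sequences, from all nearby pairs. By compactness, the probability of exponential convergence therefore has a positive lower bound over all initial pairs. By the Markov property and Lévy's zero-one law, it equals 1. ∎

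### 2.6 Application to learning in neural networks

Rule (1) has depth 2 for every spectrum. A rule that forgets cannot be so cheap.

**Theorem 5** *Let a rule (2) preserve a spectrum with $r$ distinct eigenvalues, and let it forget under the uniform teacher for all multiplicities and all $T$. Then its depth is at least $r-3$. For every spectrum there is such a rule of depth $r-1$.*

*Proof.* By Theorem 4 the rule is a strict tree rule. We may assume $r\ge4$. A smallest node $J$ with at least three indices has at most four.

For each $a$, the function $\pi_a(y)=\phi(\lambda_a,y)/(y-\lambda_a)$ is a polynomial of degree less than $h$, and $\pi_a(\lambda_k)=c_{ak}$ for $k\ne a$. The polynomials $\pi_a$ with $a\in J$ agree at the $r-|J|\geq r-4$ eigenvalues outside $J$.

If $h\le r-4$, they are therefore all equal to one polynomial $\pi$. Skew symmetry of $c$ gives $\pi(\lambda_a)=-\pi(\lambda_b)$ for all distinct $a,b\in J$. Since $|J|\ge3$, these values vanish, which contradicts strictness.

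For the last claim, take

$$\dot H=\sum_{a,b}|\lambda_a-\lambda_b|\,P_app^TP_b. \tag{15}$$

Here $c_{ab}=\mathrm{sign}(\lambda_b-\lambda_a)$, which is a strict tree rule. ∎

Rule (15) moves the eigenvectors as the orthonormalized Hebbian algorithm of Oja and Karhunen [15] does, in continuous time. Like (1), it never decreases $p^THp$ during a presentation. For the eigenvalues $1,0,-1$ it reads

$$\dot H=H^2pp^T-Hpp^TH-H^2pp^TH^2+pp^TH^2.$$

This is (1) with one copy of $Hpp^TH$ replaced by $H^2pp^TH^2$, and it uses the same three vectors in the nodes. Under the uniform teacher it always forgets, whereas (1) is chaotic in large networks with fixed proportions.

For associative memory, [1] proposes a spectrum with two values. In our setting this choice matters. If one of the two values splits, however slightly, into two values with positive proportions, then Theorem 2 makes (1) chaotic in all sufficiently large networks. The terms $v'(H)$ and $ss^Tv'(H)+v'(H)ss^T$ of [1] are designed to repair such errors in the spectrum. They do not remove the chaos when three or more eigenvalues are intended, because they vanish on $\mathcal M$.

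We have not treated strongly anisotropic teachers, and we have proved forgetting only for the uniform teacher. For rule (1) with $r\ge3$ and short presentations, the cases $\ell\le4$ remain open.
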